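\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\bk{\mathbf{k}}
\def\1{\mathbf{1}}
\def\dimh{\dim_{\rm H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{On the almost sure dimension of eigenvalue collision times\\ for a class of matrix-valued Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For real symmetric and complex Hermitian matrices whose entries are anisotropic Gaussian fields, the formula for the Hausdorff dimension of the set of eigenvalue collision times is known to hold with positive probability. In the supercritical regime, we prove that it holds almost surely on the event that a collision occurs, and in every neighbourhood of every collision time. Besides the usual variance and increment bounds, we assume a weak form of local nondeterminism and a weak decorrelation between scales. Both are automatic for fields with stationary increments vanishing at the origin, and both hold for fractional Brownian sheets. Under these assumptions the collision set is the support of a collision local time, and the probability of a near collision with little local time is polynomially small.
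\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and the main results}

The starting point of this paper is a theorem of Song, Xiao and Yuan \cite{SXY} on the times at which several eigenvalues of a matrix-valued Gaussian process coincide. We begin with their model.

Let $\xi=\{\xi(t):t\in\bR_+^N\}$ be a centered Gaussian field, and let $\xi_{i,j},\eta_{i,j}$ be independent copies of it. Fix $d\ge2$ and $\beta\in\{1,2\}$, and write $\iota=\sqrt{-1}$. Let $X^\beta(t)$ be the self-adjoint $d\times d$ matrix with
\[
X^\beta_{i,i}(t)=\sqrt2\,\xi_{i,i}(t),\qquad X^\beta_{i,j}(t)=\xi_{i,j}(t)+\iota\1_{[\beta=2]}\eta_{i,j}(t)\quad(i<j).
\]
Put $Y^\beta(t)=A^\beta+X^\beta(t)$, where $A^\beta$ is a deterministic real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix. By an \emph{interval} we always mean a product of $N$ compact intervals of positive length. Fix an interval $I\subseteq\bR_+^N$. For $2\le k\le d$, let $\cC_k^\beta$ be the set of $t\in I$ at which at least $k$ eigenvalues of $Y^\beta(t)$ are equal.

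Given $0<H_1\le\dots\le H_N<1$, set
\[
\rho(s,t)=\sum_{i=1}^N|s_i-t_i|^{H_i},\qquad Q=\sum_{i=1}^N\frac1{H_i}.
\]
Consider the following conditions, in which $c_1,c_2,\dots$ are positive constants.
\begin{enumerate}
\item[(A1)] $\bE[\xi(t)^2]\ge c_1$ and $c_2\rho(s,t)^2\le\bE[(\xi(s)-\xi(t))^2]\le c_3\rho(s,t)^2$ for all $s,t\in I$.
\item[(A2)] $\Var[\xi(t)\,|\,\xi(s)]\ge c_4\rho(s,t)^2$ for all $s,t\in I$ with $\rho(s,t)\le c_4$.
\end{enumerate}
These are the hypotheses of \cite{SXY}, where (A2) is imposed on all pairs. Define
\begin{equation}\label{eq:D}
m_\beta(k)=\frac{(k-1)(\beta k+2)}2,\qquad
D(m)=\min_{1\le\ell\le N}\Big\{\sum_{i=1}^\ell\frac{H_\ell}{H_i}+N-\ell-H_\ell m\Big\}.
\end{equation}
With $m=m_\beta(k)$, Theorems 1.1 and 1.2 of \cite{SXY} state that $\cC_k^\beta$ is almost surely empty if $Q<m$, and that $\dimh\cC_k^\beta=D(m)$ \emph{with positive probability} if $Q>m$. This leaves room for collisions of another kind, such as a single isolated collision time. We therefore ask whether, for $Q>m$,
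\begin{equation}\label{eq:question}
\bP\big(\dimh\cC_k^\beta=D(m)\ \big|\ \cC_k^\beta\ne\emptyset\big)=1\,?
\end{equation}
The conditioning is needed. If $A^\beta$ has simple spectrum, there is no collision when $X^\beta$ is uniformly small on $I$, and this has positive probability.

The study of eigenvalue collisions goes back to Dyson \cite{Dyson}. Nualart and P\'erez-Abreu \cite{NP} proved non-collision for one-parameter fractional Brownian entries of index above $1/2$, and Jaramillo and Nualart \cite{JN} treated $k=2$ for general Gaussian fields. After \cite{SXY}, Lee, Song, Xiao and Yuan \cite{LSXY} excluded collisions in the critical case $Q=m$, for fields satisfying the assumptions of Dalang, Mueller and Xiao \cite{DMX}. Yuan \cite{Yuan} extended these results to several simultaneous multiple eigenvalues and to singular values. The dimension formulas in \cite{Yuan} also hold with positive probability, as does the lower bound of Bierm\'e, Lacaux and Xiao \cite{BLX} from which they are derived.

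Almost sure statements are available for some related random sets. Monrad and Pitt \cite{MP} found the dimension of the level sets of locally nondeterministic Gaussian fields at levels where the local time is positive. Khoshnevisan, Shieh and Xiao \cite{KSX} treated the analogue of \eqref{eq:question} for zero sets of additive L\'evy processes. Evans \cite{Evans} identified the zero set of Brownian motion over a local field with the support of its local time. In our setting no Markov property is available to restart the process at a collision time. Moreover, the set of degenerate matrices has codimension at least two and may be singular.

We answer \eqref{eq:question} affirmatively under (A1) and the next two conditions.
\begin{enumerate}
\item[(A3)] The field $\{\xi(t):t\in I\}$ can be realized in a Gaussian Hilbert space having closed subspaces $\cG_0\subseteq\cG_1\subseteq\cdots$ such that, for all $j\ge0$ and $s,t\in I$,
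\[
\Var[\xi(t)\,|\,\cG_j]\le c_54^{-j},\qquad
\Var[\xi(s)-\xi(t)\,|\,\cG_j]\ge c_6\rho(s,t)^2\ \text{ if }\rho(s,t)\le c_62^{-j}.
\]
\item[(A4)] For all $M\ge1$ and all $s_j,t_j\in I$ with $\rho(s_j,t_j)\le2^{-j}$,
\[
\Var\Big[\sum_{j=1}^M2^j\big(\xi(s_j)-\xi(t_j)\big)\Big]\le c_7M.
\]
\end{enumerate}
Condition (A3) is a multiscale form of (A2). Given (A1), it implies (A2) (Lemma \ref{lem:filtration}), and it follows from strong or sectorial local nondeterminism (Lemma \ref{lem:LND}). Condition (A4) says that increments at different scales are weakly correlated.

By Lemma \ref{lem:examples}, \emph{condition (A1) alone implies (A3) and (A4)} for stationary fields, for fields with stationary increments vanishing at the origin, and for self-similar one-parameter processes. The same lemma covers fractional Brownian sheets and the stochastic heat equation on the line with space-time white noise.

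We treat all patterns of multiplicities together. A \emph{pattern} is a vector $\bk=(k_1,\dots,k_p)$ of positive integers with sum $d$ and with $p<d$. List the eigenvalues of a self-adjoint matrix $x$ in increasing order, and cut the list into consecutive blocks of lengths $k_1,\dots,k_p$. Let $g_\bk(x)$ be the largest difference between two eigenvalues in the same block. Put
\[
\cC_\bk=\{t\in I:g_\bk(Y^\beta(t))=0\},\qquad m_\beta(\bk)=\sum_{a=1}^pm_\beta(k_a).
\]
Let $\cC_\bk^\circ$ be the set of $t\in\cC_\bk$ at which $Y^\beta(t)$ has exactly $p$ distinct eigenvalues. The set $\cC_k^\beta$ is the union of the sets $\cC_\bk$ over the patterns $(1,\dots,1,k,1,\dots,1)$. We write $\dim_{\rm P}$ and $\dim_{\rm B}$ for packing and box dimension.

\begin{theorem}\label{thm:dim}
Let $\beta\in\{1,2\}$, and let $\xi$ satisfy (A1), (A3) and (A4). Let $\bk$ be a pattern with $m=m_\beta(\bk)<Q$. Then $\bP(\cC_\bk\ne\emptyset)>0$. Almost surely, for every open set $U\subseteq\bR^N$ that meets $\cC_\bk$,
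\begin{equation}\label{eq:dims}
\dimh(\cC_\bk^\circ\cap U)=\dimh(\cC_\bk\cap U)=\dim_{\rm P}(\cC_\bk\cap U)=\dim_{\rm B}(\cC_\bk\cap U)=D(m).
\end{equation}
In particular, \eqref{eq:question} holds whenever $m_\beta(k)<Q$.
\end{theorem}

Thus no collision time is isolated. Also, each time in $\cC_\bk$, including those at which further eigenvalues merge, is a limit of times at which the multiplicities are exactly $\bk$.

Theorem \ref{thm:dim} is deduced from the following result. Its first part needs only the hypotheses of \cite{SXY}. Its second part is the main estimate of the paper.

\begin{theorem}\label{thm:lt}
Let $\beta\in\{1,2\}$, let $\xi$ satisfy (A1) and (A2), and let $m=m_\beta(\bk)<Q$.
\begin{enumerate}
\item[(i)] There is a finite random measure $L$, the collision local time, such that for each Borel set $T\subseteq I$,
\[
L(T)=\lim_{\epsilon\to0}\epsilon^{-m}\int_T\1\{g_\bk(Y^\beta(t))\le\epsilon\}\,dt\quad\text{in }L^2(\bP).
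\]
We have $\bE L(I)>0$. Almost surely, $L$ is carried by $\cC_\bk^\circ$, and \eqref{eq:dims} holds for every open $U$ with $L(U)>0$.
\item[(ii)] Assume also (A3) and (A4). For every interval $J\subseteq I$ there are $C,\alpha>0$, not depending on $A^\beta$, such that
\begin{equation}\label{eq:main}
\bP\Big(\min_{t\in J}g_\bk(Y^\beta(t))\le\epsilon,\ \ L(J)\le\epsilon\Big)\le C\epsilon^\alpha\qquad\text{for all }\epsilon>0.
\end{equation}
Almost surely, the support of $L$ is exactly $\cC_\bk$.
\end{enumerate}
\end{theorem}

By \eqref{eq:main}, $L(I)$ has finite negative moments of small order on the collision event. Near misses are also rare: $\bP(0<\min_Ig_\bk(Y^\beta)\le\epsilon)\le C\epsilon^\alpha$.

For fractional Brownian motion on the whole orthant, no conditioning is needed.

\begin{corollary}\label{cor:fbm}
Let $\xi$ be an $N$-parameter fractional Brownian motion of index $H\in(0,1)$, let $2\le k\le d$, and suppose that $N>Hm_\beta(k)$. Let $\cC$ be the set of $t\in\bR_+^N\setminus\{0\}$ at which at least $k$ eigenvalues of $Y^\beta(t)$ are equal. Almost surely, $\cC$ is unbounded, and
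\[
\dimh(\cC\cap U)=N-Hm_\beta(k)\quad\text{for every open set $U$ that meets $\cC$.}
\]
\end{corollary}

Theorem \ref{thm:lt}(i) is proved by the classical second moment method \cite{Kahane,BLX}. The proof of (ii) has two steps. First, with high probability, the field has ordinary oscillation around \emph{every} time at no fewer than half of the scales. This is in the spirit of Davis's theorem \cite{Davis} that Brownian motion has no time which is fast at all small scales. Second, near a collision, each such scale gives a fixed chance of producing local time. A failure is detected after a number of scales with an exponential tail, so the attempts can be repeated.

\begin{remark}
(a) We do not know whether \eqref{eq:question} holds under (A1) and (A2) alone, and we do not determine the best exponent $\alpha$.

(b) The proofs of the two theorems use only that $Y^\beta$ is an invertible affine image of a vector of independent copies of $\xi$. They therefore apply to the model $A^\beta+TX^\beta T^*$ of \cite{Yuan}, where $T$ is an invertible matrix. The eigenvalue collision sets in that paper are finite unions of sets $\cC_\bk$ with a common value of $m$.
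\end{remark}

\subsection{Notations and preliminaries}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the norm of $L^2(\bP)$, and $\mathfrak B_r(x)$ for an open Euclidean ball. The letters $c,C$ denote positive deterministic constants that may change from line to line. We use continuous versions of all Gaussian fields. The standard results that we need are stated in Section \ref{sec:facts}.

Let $\mathbf M$ be the space of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices. Its real dimension is $n=d+\beta d(d-1)/2$. Let $\mathbf G$ be the orthogonal or the unitary group, respectively, with Haar measure $dO$. We have
\begin{equation}\label{eq:affine}
Y^\beta(t)=A^\beta+\Phi W(t),
\end{equation}
where $\Phi:\bR^n\to\mathbf M$ is a linear isomorphism and the coordinates of $W$ are independent copies of $\xi$.

A \emph{regular target of codimension $m$} consists of a nonempty closed set $F\subseteq\bR^n$, a measure $\sigma$ carried by $F$, and measures $\sigma_\epsilon(dx)=f_\epsilon(x)\,dx$ with bounded densities, such that for some $\Lambda\ge1$:
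\begin{enumerate}
\item[(R1)] $\sigma_\epsilon(\mathfrak B_r(x))\le\Lambda r^{n-m}$ for all $x\in\bR^n$ and $r,\epsilon>0$;
\item[(R2)] $\sigma_\epsilon\to\sigma$ vaguely as $\epsilon\to0$;
\item[(R3)] $\sigma(\mathfrak B_r(x))\ge\Lambda^{-1}r^{n-m}$ for all $x\in F$ and $r>0$.
\end{enumerate}
Then $\sigma$ also satisfies the bound in (R1). Invertible affine maps preserve this notion, and change $\Lambda$ by a factor that depends only on their linear part.

Let $\varphi_v$ be the centered Gaussian density on $\bR^n$ with covariance $v\,\mathrm{Id}$. For a positive definite $2\times2$ matrix $\Sigma$, let $\varphi_\Sigma$ be the centered Gaussian density on $\bR^n\times\bR^n$ with covariance $\Sigma\otimes\mathrm{Id}$. If two measures $\nu,\nu'$ satisfy the bound in (R1), then uniformly in $w,w'\in\bR^n$,
\begin{equation}\label{eq:gauss}
\int\varphi_v(x-w)\,\nu(dx)\le Cv^{-m/2},\qquad
\iint\varphi_\Sigma(x-w,y-w')\,\nu(dx)\nu'(dy)\le C(\det\Sigma)^{-m/2}.
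\end{equation}
The first bound follows by summing over annuli of width $\sqrt v$. For the second, write $\varphi_\Sigma$ as a marginal density times a conditional density, and apply the first bound twice. Since (R1) controls the tails uniformly, these integrals against $\sigma_\epsilon$ and $\sigma_\epsilon\otimes\sigma_{\epsilon'}$ converge to the integrals against $\sigma$ and $\sigma\otimes\sigma$ as $\epsilon,\epsilon'\to0$.

By scaling,
\begin{equation}\label{eq:rho}
\int_{\rho(0,u)\le r}\rho(0,u)^{-q}\,du=C_q\,r^{Q-q}<\infty\qquad(0\le q<Q).
\end{equation}

Finally, fix $\kappa\in(0,1]$ and an interval $J\subseteq I$. For each $j\ge1$, cut $J$ into congruent intervals of $\rho$-diameter at most $\kappa2^{-j}$ whose $i$-th side is comparable to $2^{-j/H_i}$. We call them the \emph{cells of level $j$}. Their volume is comparable to $2^{-jQ}$, and each meets a bounded number of cells of level $j+1$. The constants here depend on $J$ and $\kappa$, but not on $j$.

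\section{The collision local time: proof of Theorem \ref{thm:lt}(i)}

We first study the matrices with a given pattern. Their codimension is classical; see also \cite{SXY,Yuan}. What we need are volume bounds that remain uniform at the singular points.

\begin{lemma}\label{lem:geometry}
Let $m=m_\beta(\bk)$. The set $F=\{g_\bk=0\}\subseteq\mathbf M$, with the densities $f_\epsilon=\epsilon^{-m}\1\{g_\bk\le\epsilon\}$, is a regular target of codimension $m$. Its measure $\sigma$ is carried by the matrices in $F$ with exactly $p$ distinct eigenvalues.
\end{lemma}

\begin{proof}
For $\mu_1\le\dots\le\mu_p$, let $E_\mu$ be the diagonal matrix whose $a$-th diagonal block, of size $k_a$, is $\mu_a\mathrm{Id}$. Then $F$ consists of the matrices $OE_\mu O^*$ with $O\in\mathbf G$. Replacing each eigenvalue by the smallest one in its block shows that
\begin{equation}\label{eq:gapdist}
\dist(x,F)\le\sqrt d\,g_\bk(x).
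\end{equation}

\emph{Proof of (R1).} Fix $O_0\in\mathbf G$ and $\delta>0$. Let $F_0$ be the part of $F$ obtained with $\|O-O_0\|\le\delta$. The matrices $O_0SO_0^*$, where $S\in\mathbf M$ is block diagonal with traceless blocks, form a subspace of dimension $m$. Let $\Pi$ be the orthogonal projection onto it.

Let $x=O_1E_\mu O_1^*$ and $y=O_2E_{\mu'}O_2^*$ be in $F_0$. The $a$-th diagonal block of
\[
O_1^*(x-y)O_2=E_\mu O_1^*O_2-O_1^*O_2E_{\mu'}
\]
is $\mu_a-\mu_a'$ times the $a$-th diagonal block of $O_1^*O_2$. We have $\|O_1^*O_2-\mathrm{Id}\|\le2\delta$, and $|\mu_a-\mu'_a|\le\|x-y\|$ by Weyl's inequality. Hence each diagonal block of $O_0^*(x-y)O_0$ is within $C\delta\|x-y\|$ of a scalar matrix. For a small $\delta$ depending only on $d$, this gives $\|\Pi(x-y)\|\le\frac12\|x-y\|$.

Suppose that $z,z'$ are within distance $u$ of $F_0$ and that $z-z'$ lies in the range of $\Pi$. Then $\|z-z'\|\le2u+\frac12(\|z-z'\|+2u)$, so $\|z-z'\|\le6u$. By Fubini's theorem, the $u$-neighbourhood of $F_0$ has volume at most $Cu^mr^{n-m}$ in any ball of radius $r$. Since $\mathbf G$ is compact, finitely many sets $F_0$ cover $F$. Now (R1) follows from \eqref{eq:gapdist}.

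\emph{Proof of (R2).} Let $\psi$ be continuous with compact support, and apply Weyl's formula \eqref{eq:weyl} to $\psi f_\epsilon$. Write the eigenvalues in block $a$ as $\mu_a+\epsilon u_{a,i}$, where $0=u_{a,1}<\dots<u_{a,k_a}\le1$. The Jacobian contributes $\epsilon^{d-p}$. The differences within blocks contribute $\epsilon^{\beta\sum_ak_a(k_a-1)/2}$ times a function of the $u_{a,i}$. The product of these two powers is $\epsilon^m$. By dominated convergence,
\begin{equation}\label{eq:sigma}
\int\psi\,d\sigma_\epsilon\longrightarrow\int\psi\,d\sigma:=c\int_{\mu_1<\dots<\mu_p}\int_{\mathbf G}\psi(OE_\mu O^*)\,dO\prod_{a<b}(\mu_b-\mu_a)^{\beta k_ak_b}\,d\mu .
\end{equation}
This also proves the last assertion of the lemma.

\emph{Proof of (R3).} As $\sigma$ is invariant under conjugation, we may take $x=E_{\mu'}$. Let $\mu$ range over the cube given by $2ar\le\mu_a-\mu'_a\le(2a+1)r$. Then $\|E_\mu-x\|\le Cr$, and $\mu_b-\mu_a\ge r$ for $a<b$.

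Consider the skew-adjoint matrices $K$, real if $\beta=1$, whose entries have modulus at most $\delta$ in the diagonal blocks and at most $\delta r/|\mu_b-\mu_a|$ in block $(a,b)$ for $a\neq b$. For a small $\delta$ depending only on $d$, they lie in an exponential chart of $\mathbf G$ on which the Haar density is bounded below. So the matrices $e^K$ form a set of Haar measure at least
\[
c\prod_{a<b}\Big(\frac r{\mu_b-\mu_a}\Big)^{\beta k_ak_b}.
\]
Differentiating $u\mapsto e^{uK}E_\mu e^{-uK}$ gives $\|e^KE_\mu e^{-K}-E_\mu\|\le\|KE_\mu-E_\mu K\|\le Cr$. By \eqref{eq:sigma},
\[
\sigma(\mathfrak B_{Cr}(x))\ge c\,r^{p+\beta\sum_{a<b}k_ak_b}=c\,r^{n-m}.\qedhere
\]
\end{proof}

In the remaining lemmas of Sections 2 and 3, $(F,\sigma,\sigma_\epsilon)$ is any regular target in $\bR^n$ of codimension $m\in(0,Q)$. Put $L_\epsilon(dt)=f_\epsilon(W(t))\,dt$ on $I$.

\begin{lemma}\label{lem:existence}
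Assume (A1) and (A2). There is a finite random measure $L$ on $I$ such that $L_\epsilon(T)\to L(T)$ in $L^2(\bP)$ for each Borel set $T\subseteq I$. It has the following properties.
\begin{enumerate}
\item[(a)] $\bE L(I)>0$.
\item[(b)] If $B$ is a Borel set with $\sigma(B)=0$, then $L(W^{-1}(B))=0$ almost surely.
\item[(c)] If $J\subseteq I$ is an interval of $\rho$-diameter at most $c_4$, then $\bE[L(ds)L(dt)]\le C\rho(s,t)^{-m}\,ds\,dt$ on $J\times J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be as in (c), and let $\Sigma(s,t)$ be the covariance matrix of $(\xi(s),\xi(t))$. By (A1) and (A2), $\det\Sigma(s,t)\ge c\rho(s,t)^2$ on $J\times J$. For bounded Borel functions $\psi,\psi'$ vanishing outside $J$,
\[
\bE[L_\epsilon(\psi)L_{\epsilon'}(\psi')]=\iint\psi(s)\psi'(t)\Big(\iint\varphi_{\Sigma(s,t)}\,d\sigma_\epsilon\,d\sigma_{\epsilon'}\Big)ds\,dt .
\]
For $s\ne t$ the inner integral converges as $\epsilon,\epsilon'\to0$. By \eqref{eq:gauss} it is at most $C\rho(s,t)^{-m}$, which is integrable by \eqref{eq:rho}. Thus $L_\epsilon(\psi)$ is Cauchy in $L^2(\bP)$. Cutting $I$ into finitely many small intervals extends this to all bounded Borel functions on $I$.

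Choose $\epsilon_l\to0$ so that $L_{\epsilon_l}(\psi)$ converges almost surely for all $\psi$ in a countable dense subset of $C(I)$ containing the constant $1$. Then $L_{\epsilon_l}$ converges weakly, almost surely, to a finite measure $L$. By \eqref{eq:gauss} and Fatou's lemma, $\bE L_\epsilon(dt)\le C\,dt$ and $\bE L(dt)\le C\,dt$. Approximation by continuous functions in $L^1(dt)$ now identifies the $L^2$ limit of $L_\epsilon(\psi)$ with $L(\psi)$ for every bounded Borel $\psi$.

The displayed identity gives (c) on product sets, hence on all Borel sets. Part (a) holds because $\bE L(I)=\int_I\int\varphi_{\Var\xi(t)}\,d\sigma\,dt$. Finally, the densities of the $W(t)$ are uniformly bounded. For continuous compactly supported $\psi\ge0$ on $\bR^n$, weak convergence and Fatou's lemma therefore give $\bE\int\psi(W(t))\,L(dt)\le C\int\psi\,d\sigma$. This proves (b).
\end{proof}

The next lemma follows the covering and energy arguments of \cite{BLX}.

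\begin{lemma}\label{lem:dimension}
Assume (A1) and (A2). Almost surely, $W^{-1}(F)\cap I$ has upper box dimension at most $D(m)$, and every Borel set $T\subseteq I$ with $L(T)>0$ satisfies $\dimh T\ge D(m)$.
\end{lemma}

\begin{proof}
If $\dist(W(t),F)\le u$, then $\sigma(\mathfrak B_{2u}(W(t)))\ge cu^{n-m}$ by (R3). By Fubini's theorem and \eqref{eq:gauss}, this random variable has mean at most $Cu^n$. Hence
\[
\bP(\dist(W(t),F)\le u)\le Cu^m.
\]
Use the cells of $I$ with $\kappa=1$, and fix $\delta\in(0,1)$. The paths of $W$ are H\"older continuous in $\rho$ of every order below $1$. So for large $j$, the center of each cell of level $j$ that meets $W^{-1}(F)$ is mapped within $2^{-j(1-\delta)}$ of $F$. By Markov's inequality and the Borel--Cantelli lemma, for large $j$ there are at most $2^{j(Q-m+2m\delta)}$ such cells.

For each $\ell$, a cell of level $j$ is covered by $C\prod_{i>\ell}2^{j(1/H_\ell-1/H_i)}$ cubes of side $2^{-j/H_\ell}$. Letting $\delta\to0$, we bound the upper box dimension by
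\[
H_\ell\Big(Q-m+\sum_{i>\ell}\Big(\frac1{H_\ell}-\frac1{H_i}\Big)\Big).
\]
This is the $\ell$-th term in \eqref{eq:D}.

For the lower bound, take $m_i\in[0,1/H_i)$ with $\sum_im_i=m$. Since $\rho(0,u)^{-m}\le\prod_i|u_i|^{-H_im_i}$,
\[
\int_{\|u\|\le r}\rho(0,u)^{-m}\,du\le Cr^{N-\sum_iH_im_i}.
\]
Cover $I$ by finitely many intervals $J$ as in Lemma \ref{lem:existence}(c). For $0<q<N-\sum_iH_im_i$, we get $\bE\iint_{J\times J}\|s-t\|^{-q}L(ds)L(dt)<\infty$. By the energy criterion, almost surely every Borel set of positive $L$-measure has dimension at least $q$.

Let $\ell$ be the first index with $\sum_{i\le\ell}1/H_i>m$. Take $m_i=0$ for $i>\ell$, and let $m_i\uparrow1/H_i$ for $i<\ell$. Then $N-\sum_iH_im_i$ tends to the $\ell$-th term in \eqref{eq:D}, which is at least $D(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lt}(i)]
Pull back the target of Lemma \ref{lem:geometry} to $\bR^n$ by the affine map in \eqref{eq:affine}. The resulting regular target has a constant $\Lambda$ independent of $A^\beta$, and $W^{-1}(F)\cap I=\cC_\bk$. Lemma \ref{lem:existence} gives the measure $L$, with $\bE L(I)>0$. By part (b) of that lemma and Lemma \ref{lem:geometry}, $L$ is carried by $\cC_\bk^\circ$. If $L(U)>0$, Lemma \ref{lem:dimension} gives
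\[
D(m)\le\dimh(\cC_\bk^\circ\cap U)\le\overline{\dim}_{\rm B}(\cC_\bk\cap U)\le D(m).
\]
All the dimensions in \eqref{eq:dims}, including the lower box dimension, lie between the two middle terms.
\end{proof}

\section{Positivity of the local time: proofs of Theorems \ref{thm:lt}(ii) and \ref{thm:dim}}

Throughout this section we assume (A1), (A3) and (A4). Constants depend on the target only through $n$, $m$ and $\Lambda$.

We first modify the subspaces in (A3), so that the unobserved part of $\xi$ is nondegenerate at pairs of points.

\begin{lemma}\label{lem:filtration}
There are $\kappa\in(0,1]$ and $c,C>0$ with the following property. For each interval $J\subseteq I$ of $\rho$-diameter at most $\kappa$, one can realize $\xi$ in a Gaussian Hilbert space with increasing closed subspaces $\cG_j'$, $j\geq 0$, such that the residuals $\tau_j=\xi-\bE[\xi\,|\,\cG'_j]$ satisfy
\begin{equation}\label{eq:residual}
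c4^{-j}\le v_j(t)\le C4^{-j},\qquad \det\Sigma_j(s,t)\ge c4^{-j}\rho(s,t)^2\ \text{ if }\rho(s,t)\le\kappa2^{-j},
\end{equation}
for $s,t\in J$. Here $v_j(t)=\Var\tau_j(t)$, and $\Sigma_j(s,t)$ is the covariance matrix of $(\tau_j(s),\tau_j(t))$. In particular, (A2) holds.
\end{lemma}

\begin{proof}
Only (A1) and (A3) are used. Let $P_j$ be the orthogonal projection onto $\cG_j$. For large $j_0$ we have $\|P_{j_0}\xi(t)\|_2\ge\sqrt{c_1}/2$ on $I$. Fix $t_0\in J$ and put
\[
Z=\frac{P_{j_0}\xi(t_0)}{\|P_{j_0}\xi(t_0)\|_2},\qquad h(t)=\bE[\xi(t)Z],\qquad\chi_j=\xi-P_{j\vee j_0}\xi .
\]
Then $h(t_0)\ge\sqrt{c_1}/2$ and $|h(s)-h(t)|\le\sqrt{c_3}\,\rho(s,t)$. For small $\kappa$, this gives $\sqrt{c_1}/4\le h\le C$ on $J$. If $\rho(s,t)\le c_62^{-j-j_0}$, then (A3) yields
\begin{equation}\label{eq:cross}
\|h(t)\chi_j(s)-h(s)\chi_j(t)\|_2\ge\Big(\frac{\sqrt{c_1c_6}}4-\sqrt{c_3c_5}\,2^{-j_0}\Big)\rho(s,t).
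\end{equation}
Fix $j_0$ so large that the bracket is positive, and require $\kappa\le c_62^{-j_0}$.

Enlarge the Gaussian space so that $Z=\sqrt3\sum_{l\ge1}2^{-l}Z_l$, where the $Z_l$ are independent standard normal variables, independent of the orthogonal complement of $Z$ in the original space. Define
\[
\cG_j'=(\cG_{j\vee j_0}\ominus\bR Z)\oplus\mathrm{span}\{Z_1,\dots,Z_j\}.
\]
Then $\tau_j=\chi_j+2^{-j}hZ_j'$, where $Z'_j$ is standard normal and independent of $\chi_j$. The bounds on $v_j$ follow. Expanding the $2\times2$ determinant gives
\[
\det\Sigma_j(s,t)=\det\mathrm{Cov}(\chi_j(s),\chi_j(t))+4^{-j}\|h(t)\chi_j(s)-h(s)\chi_j(t)\|_2^2 .
\]
With \eqref{eq:cross}, this proves \eqref{eq:residual}. Any two sufficiently close points lie in such an interval $J$, and the covariance matrix of $(\xi(s),\xi(t))$ dominates $\Sigma_0(s,t)$. This gives (A2).
\end{proof}

Fix such an interval $J$, and use the cells of $J$ with this value of $\kappa$. Our assertions depend only on the law of $W$, so we may build $W$ from $n$ independent copies of the construction in Lemma \ref{lem:filtration}. Let $\cF_j$ be the $\sigma$-field generated by the copies of $\cG_j'$, and let $W_j=\bE[W\,|\,\cF_j]$. Then $W-W_j$ is independent of $\cF_j$, and its coordinates are independent copies of $\tau_j$. By \eqref{eq:residual}, the restriction of $W$ to $J$ is measurable for $\bigvee_j\cF_j$, up to null sets.

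Given $K>0$, call a cell $T$ of level $j$ \emph{good} if $\dist(W_j(s),F)\le K2^{-j}$ for all $s\in T$. Call the level $j$ good if it has a good cell. Both events belong to $\cF_j$.

\begin{lemma}\label{lem:good}
One can choose $K$ so that, for each $M\ge1$, the following holds outside an event of probability at most $e^{-M}$. If $\min_{t\in J}\dist(W(t),F)\le2^{-M}$, then at least $M/2$ of the levels $1,\dots,M$ are good.
\end{lemma}

\begin{proof}
A \emph{chain} is a sequence $(T_1,\dots,T_M)$ of cells with a common point, where $T_j$ has level $j$. There are at most $C^M$ chains. For a fixed chain, put
\[
R_j=2^j\sup_{s,t\in T_j}\|W(s)-W(t)\|+2^j\sup_{s\in T_j}\|W(s)-W_j(s)\|.
\]
Then $\sum_{j\le M}R_j$ is at most the sum of $n$ copies of
\[
S=\sup\Big\{\sum_{j=1}^M2^j\big(\xi(s_j)-\xi(t_j)\big)+\sum_{j=1}^Me_j2^j\tau_j(u_j)\ :\ s_j,t_j,u_j\in T_j,\ e_j=\pm1\Big\}.
\]
The increments of $\tau_j$ are no larger in $L^2(\bP)$ than those of $\xi$. Thus \eqref{eq:dudley} and \eqref{eq:residual} give $\bE S\le CM$.

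The first sum in the definition of $S$ has variance at most $c_7M$ by (A4). For the second sum, the subspaces $\cG'_j$ increase, so for $i\le j$,
\[
2^{i+j}\big|\bE[\tau_i(u_i)\tau_j(u_j)]\big|=2^{i+j}\big|\bE[\tau_j(u_i)\tau_j(u_j)]\big|\le C2^{i-j}.
\]
Its variance is therefore at most $CM$ as well. Borell's inequality gives $\bP(S>(C+x)M)\le e^{-cx^2M}$ for $x>0$. Take $x$ large, and sum over chains and coordinates. We obtain $K_0$ such that, with probability at least $1-e^{-M}$, every chain satisfies $\sum_{j\le M}R_j\le K_0M$.

On this event, suppose that $\dist(W(t),F)\le2^{-M}$, and take a chain of cells containing $t$. At least $M/2$ indices satisfy $R_j\le2K_0$. For each such $j$ and each $s\in T_j$,
\[
\dist(W_j(s),F)\le\|W_j(s)-W(t)\|+2^{-M}\le(2K_0+1)2^{-j}.
\]
So $K=2K_0+1$ works.
\end{proof}

We keep this value of $K$. The next lemma shows that a good cell has a definite expected local time, and that the local time of any cell is revealed at an exponential rate.

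\begin{lemma}\label{lem:moments}
Let $T$ be a cell of level $j$. Put $\gamma=\min\{1,(Q-m)/2\}$ and
\[
V=2^{j(Q-m)}L(T),\qquad V_l=\bE[V\,|\,\cF_{j+l}]\quad(l\ge0).
\]
There are $c_*,C_*>0$, independent of $j$ and $T$, such that almost surely:
\begin{enumerate}
\item[(a)] $V_0\ge3c_*$ on the event that $T$ is good;
\item[(b)] $\bE[(V-V_l)^2\,|\,\cF_j]\le C_*2^{-\gamma l}$ for all $l\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute the conditional moments of $L_\epsilon(T)$ and let $\epsilon\to0$. By Lemma \ref{lem:existence}, \eqref{eq:gauss}, \eqref{eq:residual} and dominated convergence, for $i\ge j$,
\begin{align}
\bE[L(T)\,|\,\cF_i]&=\int_T\int\varphi_{v_i(t)}(x-W_i(t))\,\sigma(dx)\,dt,\label{eq:first}\\
\bE[L(T)^2\,|\,\cF_j]&=\iint_{T\times T}\iint\varphi_{\Sigma_j(s,t)}\big(x-W_j(s),y-W_j(t)\big)\,\sigma(dx)\sigma(dy)\,ds\,dt.\label{eq:second}
\end{align}

Suppose that $T$ is good, and take $i=j$ in \eqref{eq:first}. For each $t\in T$, the integrand is at least $c2^{jn}$ on some ball of radius $2^{-j}$ centered in $F$. By (R3), the inner integral is at least $c2^{jm}$. Since $T$ has volume at least $c2^{-jQ}$, (a) follows.

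For (b), let $i=j+l$. The field $W_i-W_j$ is independent of $\cF_j$, and each of its coordinates has covariance matrix $\Sigma_j-\Sigma_i$ at $(s,t)$. By \eqref{eq:first}, $\bE\big[\bE[L(T)|\cF_i]^2\,\big|\,\cF_j\big]$ is therefore given by \eqref{eq:second}, with $\Sigma=\Sigma_j(s,t)$ replaced by the positive definite matrix
\[
\Sigma'=\Sigma-\Sigma_i(s,t)+\mathrm{diag}(v_i(s),v_i(t)).
\]
Write $\rho=\rho(s,t)>0$. By \eqref{eq:residual}, $\|\Sigma-\Sigma'\|\le C4^{-i}$, and the smallest eigenvalue of $\Sigma$ is at least $\det\Sigma/\mathrm{tr}\,\Sigma\ge c\rho^2$. Hence, as quadratic forms,
\[
(1-\delta)\Sigma\le\Sigma'\le(1+\delta)\Sigma,\qquad\delta=C4^{-i}\rho^{-2}.
\]
Let $q(z)=\langle z,(\Sigma\otimes\mathrm{Id})^{-1}z\rangle$. If $\delta\le1/2$, then $\varphi_{\Sigma'}\ge(1+\delta)^{-n}e^{-\delta q}\varphi_\Sigma$, and so
\[
\varphi_\Sigma-\varphi_{\Sigma'}\le\delta(n+q)\varphi_\Sigma\le C\delta\,\varphi_{2\Sigma}.
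\]
For any $\delta$ we also have $\varphi_\Sigma-\varphi_{\Sigma'}\le\varphi_\Sigma\le2^n\varphi_{2\Sigma}$. In both cases,
\[
\varphi_\Sigma-\varphi_{\Sigma'}\le C(2^{-i}/\rho)^\gamma\varphi_{2\Sigma}.
\]
Since $m+\gamma<Q$, the estimates \eqref{eq:gauss}, \eqref{eq:residual} and \eqref{eq:rho} now give
\begin{align*}
\bE\big[(L(T)-\bE[L(T)|\cF_i])^2\,\big|\,\cF_j\big]
&\le C2^{-i\gamma}2^{jm}\iint_{T\times T}\rho(s,t)^{-m-\gamma}\,ds\,dt\\
&\le C2^{-\gamma l}\,2^{-2j(Q-m)}.\qedhere
\end{align*}
\end{proof}

We now combine the two lemmas by a renewal argument.

\begin{lemma}\label{lem:renewal}
There are $C,\alpha>0$ such that, for all $\epsilon>0$,
\[
\bP\Big(\min_{t\in J}\dist(W(t),F)\le\epsilon,\ \ L(J)\le\epsilon\Big)\le C\epsilon^\alpha .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one trial.} Suppose that level $j$ is good. Let $T$ be its first good cell in a fixed ordering; this choice is $\cF_j$-measurable. Let $V$ and $V_l$ be as in Lemma \ref{lem:moments}.

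Given $\cF_j$, each $V_l$ has mean $V_0\ge3c_*$ and variance at most $C_*$. By the one-sided Chebyshev inequality,
\[
\bP(V_l<2c_*\,|\,\cF_j)\le\frac{C_*}{C_*+c_*^2}=:1-2p_* .
\]
By orthogonality of martingale increments and Lemma \ref{lem:moments}(b),
\begin{equation}\label{eq:late}
\bP\big(|V_l-V_{l-1}|>2^{-\gamma l/4}\,\big|\,\cF_j\big)\le2C_*2^{-\gamma l/2}\qquad(l\geq1).
\end{equation}
Fix $l_0\ge1$ such that $\sum_{l>l_0}2^{-\gamma l/4}\le c_*$ and $\sum_{l>l_0}2C_*2^{-\gamma l/2}\le p_*$.

Define the \emph{duration} $\Delta$ of the trial started at level $j$ as follows. If $V_{l_0}<2c_*$, put $\Delta=l_0$. Otherwise let $\Delta$ be the first $l>l_0$ with $|V_l-V_{l-1}|>2^{-\gamma l/4}$, and put $\Delta=\infty$ if there is none. We say that the trial \emph{fails} if $\Delta<\infty$. The event $\{\Delta=l\}$ belongs to $\cF_{j+l}$. Since $V_l\to V$ almost surely,
\begin{equation}\label{eq:success}
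\Delta=\infty\quad\Longrightarrow\quad L(J)\ge L(T)\ge c_*2^{-j(Q-m)}.
\end{equation}
The conditional probability of failure is at most $1-p_*$. By \eqref{eq:late}, for a sufficiently small constant $\vartheta>0$,
\begin{equation}\label{eq:exp}
\bE\big[e^{\vartheta\Delta}\1_{\{\Delta<\infty\}}\,\big|\,\cF_j\big]\le1-p_*+(e^{\vartheta l_0}-1)+2C_*\sum_{l>l_0}(e^{\vartheta l}-1)2^{-\gamma l/2}\le1.
\end{equation}

\emph{Step 2: successive trials.} Start a trial at the first good level $S_1\ge1$. If the $q$-th trial starts at $S_q$ and fails with duration $\Delta_q$, start the next one at the first good level $S_{q+1}\ge S_q+\Delta_q$. Put $S_q=\infty$ if there is no $q$-th trial. The $S_q$ are stopping times.

Let $\Gamma_0=1$. For $q\geq1$, let $\Gamma_q=e^{\vartheta(\Delta_1+\dots+\Delta_q)}$ if the first $q$ trials take place and fail, and let $\Gamma_q=0$ otherwise. Then $\Gamma_q$ is $\cF_{S_{q+1}}$-measurable, and \eqref{eq:exp} gives $\bE[\Gamma_q\,|\,\cF_{S_q}]\le\Gamma_{q-1}$. By the maximal inequality for nonnegative supermartingales,
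\[
\bP\Big(\sup_q\Gamma_q\ge e^{\vartheta M/2}\Big)\le e^{-\vartheta M/2}.
\]

Suppose that at least $M/2$ of the levels $1,\dots,M$ are good, and that $L(J)<c_*2^{-M(Q-m)}$. By \eqref{eq:success}, every trial with $S_q\le M$ fails. The ranges $[S_q,S_q+\Delta_q)$ of these trials contain all good levels up to $M$. Their durations therefore add up to at least $M/2$, and $\sup_q\Gamma_q\ge e^{\vartheta M/2}$. Together with Lemma \ref{lem:good}, this shows that
\[
\bP\Big(\min_{t\in J}\dist(W(t),F)\le2^{-M},\ \ L(J)<c_*2^{-M(Q-m)}\Big)\le e^{-M}+e^{-\vartheta M/2}.
\]
For small $\epsilon$, take the largest $M$ for which both thresholds exceed $\epsilon$. Then $M\ge c\log(1/\epsilon)$, which gives the bound. The remaining values of $\epsilon$ are covered by increasing $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lt}(ii)]
Use the same target as in the proof of part (i), whose constant $\Lambda$ does not depend on $A^\beta$. Cut the given interval $J$ into finitely many intervals of $\rho$-diameter at most $\kappa$. If the event in \eqref{eq:main} occurs for $J$, it occurs for one of these pieces. By \eqref{eq:gapdist}, $\dist(W(t),F)\le Cg_\bk(Y^\beta(t))$. So \eqref{eq:main} follows from Lemma \ref{lem:renewal}.

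Letting $\epsilon\to0$ gives $\bP(\cC_\bk\cap J\ne\emptyset,\ L(J)=0)=0$. Apply this to the countably many intervals obtained from $I$ by repeatedly halving all sides. Every neighbourhood of a point $t\in I$ contains one of these intervals that contains $t$. Hence, almost surely, $\cC_\bk$ is contained in the support of $L$. The reverse inclusion holds because $\cC_\bk$ is closed and carries $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Condition (A2) holds by Lemma \ref{lem:filtration}, so Theorem \ref{thm:lt} applies. Since $\bE L(I)>0$, the set $\cC_\bk$ is nonempty with positive probability. By part (ii), almost surely every open set that meets $\cC_\bk$ has positive $L$-measure. Part (i) then gives \eqref{eq:dims}. Finally, $\cC_k^\beta$ is a finite union of sets $\cC_\bk$ with $m_\beta(\bk)=m_\beta(k)$, which proves \eqref{eq:question}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fbm}]
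Cover $\bR_+^N\setminus\{0\}$ by countably many intervals in $\bR_+^N$ that do not contain the origin. On each of them (A1) holds with $H_i=H$, and (A3) and (A4) hold by Lemma \ref{lem:examples}. Here $D(m)=N-Hm$, so the dimension statement follows from Theorem \ref{thm:dim}.

To see that $\cC$ is unbounded, take $I=[1,2]^N$ and $\bk=(k,1,\dots,1)$. The fields $X_j(t)=2^{-jH}X^\beta(2^jt)$, $t\in I$, form a stationary Gaussian sequence. It is mixing, because
\[
2^{-jH}\big|\bE[\xi(s)\xi(2^jt)]\big|\le C\big(2^{-jH}+2^{-j(1-H)}\big)\longrightarrow0\qquad(s,t\in I).
\]
Let $\Omega_j$ be the event that $g_\bk(X_j)$ vanishes somewhere on $I$. It has positive probability by Theorem \ref{thm:dim}. By the ergodic theorem, almost surely infinitely many $\Omega_j$ occur.

On $\Omega_j$, Weyl's inequality gives $\min_Ig_\bk(2^{-jH}A^\beta+X_j)\le2^{1-jH}\|A^\beta\|$. The constants in \eqref{eq:main} do not depend on the deterministic matrix. So the probability that $\Omega_j$ occurs and this minimum is positive is at most $C2^{-jH\alpha}$. By the Borel--Cantelli lemma, almost surely the minimum is zero for infinitely many $j$. Since $2^{-jH}A^\beta+X_j(t)=2^{-jH}Y^\beta(2^jt)$, the set $\cC$ meets $2^jI$ for infinitely many $j$.
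\end{proof}

\section{Appendix}

\subsection{Standard results}\label{sec:facts}

\emph{Matrices.} Weyl's inequality says that the $i$-th smallest eigenvalues of $x,y\in\mathbf M$ differ by at most $\|x-y\|$. Weyl's integration formula \cite[Sections 2.5 and 4.1]{AGZ} says that, for integrable $\psi$,
\begin{equation}\label{eq:weyl}
\int_{\mathbf M}\psi(x)\,dx=c_{d,\beta}\int_{\lambda_1<\dots<\lambda_d}\int_{\mathbf G}\psi(O\,\mathrm{diag}(\lambda)\,O^*)\,dO\prod_{i<j}(\lambda_j-\lambda_i)^\beta\,d\lambda .
\end{equation}

\emph{Gaussian suprema} \cite[Sections 1.3 and 2.1]{AT}. Let $\chi$ be a centered Gaussian field with $\|\chi(s)-\chi(t)\|_2\le C\rho(s,t)$ on an interval $T$ of $\rho$-diameter at most $r$. For $0<u\le1$, $T$ is covered by $Cu^{-Q}$ balls of $\rho$-radius $ur$. By Dudley's theorem, $\chi$ has a version that is H\"older continuous in $\rho$ of every order below $1$, and
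\begin{equation}\label{eq:dudley}
\bE\sup_{s,t\in T}|\chi(s)-\chi(t)|\le Cr.
\end{equation}
Let $S$ be the supremum of an almost surely bounded, separable, centered Gaussian family with variances at most $v$. Borell's inequality says that $\bP(S>\bE S+x)\le e^{-x^2/(2v)}$ for $x>0$.

\emph{The energy criterion} \cite[Chapter 8]{Mattila}. If a finite measure $\nu$ satisfies $\iint\|s-t\|^{-q}\nu(ds)\nu(dt)<\infty$, then every Borel set of positive $\nu$-measure has Hausdorff dimension at least $q$.

\subsection{Fields satisfying (A3) and (A4)}

Condition \eqref{eq:sector} below is sectorial local nondeterminism. It follows from strong local nondeterminism, in which the right-hand side is $c\min_l\rho(t,t^l)^2$; see \cite{Xiao}.

\begin{lemma}\label{lem:LND}
Assume (A1).
\begin{enumerate}
\item[(a)] Condition (A3) holds if, for all $q\ge1$ and $t,t^1,\dots,t^q\in I$,
\begin{equation}\label{eq:sector}
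\Var[\xi(t)\,|\,\xi(t^1),\dots,\xi(t^q)]\ge c\sum_{i=1}^N\min_{l\le q}|t_i-t_i^l|^{2H_i}.
\end{equation}
\item[(b)] Condition (A4) holds if, for some $\theta\in(0,1)$ and all $s,t,s',t'\in I$,
\[
\big|\bE[(\xi(s)-\xi(t))(\xi(s')-\xi(t'))]\big|\le C\rho(s,t)^{1+\theta}\rho(s',t')^{1-\theta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take nested product grids in $I$, the $j$-th having spacing comparable to $2^{-j/H_i}$ in direction $i$. Let $\cG_j$ be spanned by the values of $\xi$ on the $j$-th grid. The first bound in (A3) follows from (A1).

Let $\rho(s,t)\le c2^{-j}$ with $c$ small, and choose $i$ with $|s_i-t_i|^{H_i}\ge\rho(s,t)/N$. Then $|s_i-t_i|$ is less than half the spacing. So one of $s_i,t_i$, say $t_i$, is at distance at least $|s_i-t_i|/2$ from the $i$-th coordinate of every grid point. By \eqref{eq:sector},
\[
\Var[\xi(t)-\xi(s)\,|\,\cG_j]\ge\Var[\xi(t)\,|\,\cG_j,\xi(s)]\ge c\rho(s,t)^2.
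\]

(b) The covariance of the $i$-th and $j$-th terms in (A4) has modulus at most $C2^{-\theta|i-j|}$. Sum over $i,j\le M$.
\end{proof}

The last lemma needs no nondeterminism assumption. Its proof uses the decomposition into frequency bands of Talagrand \cite{Talagrand} and of \cite{DMX}.

\begin{lemma}\label{lem:examples}
Assume (A1). Then (A3) and (A4) hold in each of the following cases:
\begin{enumerate}
\item[(a)] $\xi$ is the restriction of a field on $\bR^N$ that is stationary, or that has stationary increments and vanishes at the origin;
\item[(b)] $N=1$, $I\subset(0,\infty)$, and $\xi$ is self-similar;
\item[(c)] $\xi$ is a fractional Brownian sheet with indices $H_1,\dots,H_N$;
\item[(d)] $(H_1,H_2)=(1/4,1/2)$, and $\xi$ is the restriction of the mild solution of $\partial_{t_1}\xi=\partial_{t_2}^2\xi+\dot B$ on $\bR_+\times\bR$, with zero initial value and space-time white noise $\dot B$.
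\end{enumerate}
\end{lemma}

In cases (c) and (d), condition (A1) holds on every interval in $(0,\infty)^N$; see \cite{Xiao}.

\begin{proof}
Put $[z]=\max_i|z_i|^{H_i}$ for $z\in\bR^N$. We claim that in each case
\[
\bE[\xi(s)\xi(t)]=\langle s,\Theta t\rangle+\mathrm{Re}\int f(s,z)\overline{f(t,z)}\,\nu(dz)\qquad(s,t\in I),
\]
where $\Theta$ is a nonnegative definite matrix, $\nu$ is a finite measure, and
\begin{equation}\label{eq:bands}
|f|\le C,\qquad|\partial_{t_i}f|\le C(1+[z])^{1/H_i},\qquad\nu\{[z]>R\}\le CR^{-2}\quad(R>0).
\end{equation}

In case (a), let $\nu_0$ be the spectral measure given by the theorem of Bochner or of Yaglom \cite{Yaglom}. For a stationary field, take $f=e^{\iota\langle t,z\rangle}$ and $\nu=\nu_0$. For stationary increments, take $f=(e^{\iota\langle t,z\rangle}-1)/(1\wedge\|z\|)$ and $\nu=(1\wedge\|z\|^2)\nu_0$. The tail bound holds because, by (A1), for large $R$,
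\[
\nu_0\{|z_i|>R\}\le CR\int_0^{1/R}\int(1-\cos uz_i)\,\nu_0(dz)\,du\le CR^{-2H_i}.
\]
In case (b), let $b$ be the index of self-similarity. The process $e^{-bu}\xi(e^u)$ is stationary, and it satisfies the upper bound in (A1) for small increments. Let $\nu$ be its spectral measure, whose tail is bounded in the same way, and take $f=t^{b+\iota z}$. In case (c), take
\[
f=\prod_i\frac{e^{\iota t_iz_i}-1}{1\wedge|z_i|},\qquad\nu(dz)=c\prod_i\frac{1\wedge z_i^2}{|z_i|^{1+2H_i}}\,dz .
\]
In case (d), Plancherel's theorem gives the representation with
\[
w=z_2^2+\iota z_1,\qquad f=e^{\iota t_2z_2}\,\frac{e^{\iota t_1z_1}-e^{-t_1z_2^2}}{1\wedge|w|},\qquad\nu(dz)=c\,(1\wedge|w|^{-2})\,dz .
\]
Here $|w|$ is comparable to $[z]^4$, and $\{[z]\le R\}$ has volume $4R^6$. So \eqref{eq:bands} holds in all four cases.

Split the integral over the bands $\{[z]\le1\}$ and $\{2^{l-1}<[z]\le2^l\}$, $l\geq1$, and assign the term $\langle s,\Theta t\rangle$ to the first band. Then $\xi$ has the law of a sum $\sum_{l\ge0}\zeta_l$ of independent centered Gaussian fields. With $\theta=\min\{1,1/H_N-1\}$, \eqref{eq:bands} gives
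\[
\|\zeta_l(t)\|_2\le C2^{-l},\qquad\|\zeta_l(s)-\zeta_l(t)\|_2\le C2^{\theta l}\rho(s,t)^{1+\theta}\ \text{ if }\rho(s,t)\le2^{-l}.
\]
Let $\cG_j$ be the closed span of the values of $\zeta_0,\dots,\zeta_j$. The residual $\sum_{l>j}\zeta_l$ has variance at most $C4^{-j}$. For $\rho=\rho(s,t)\le2^{-j}$, its increment has norm at least $\sqrt{c_2}\,\rho-C(2^j\rho)^\theta\rho$. This proves (A3).

If $\rho(s_j,t_j)\le2^{-j}$, then $2^j\|\zeta_l(s_j)-\zeta_l(t_j)\|_2\le C2^{-\theta|j-l|}$ for all $l$. By independence, the variance in (A4) is at most
\[
C\sum_{l\ge0}\Big(\sum_{j=1}^M2^{-\theta|j-l|}\Big)^2\le CM.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

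\bibitem{BLX} H. Bierm\'e, C. Lacaux and Y. Xiao. Hitting probabilities and the Hausdorff dimension of the inverse images of anisotropic Gaussian random fields. \emph{Bull. Lond. Math. Soc.} 41 (2009), 253--273.

\bibitem{DMX} R. C. Dalang, C. Mueller and Y. Xiao. Polarity of points for Gaussian random fields. \emph{Ann. Probab.} 45 (2017), 4700--4751.

\bibitem{Davis} B. Davis. On Brownian slow points. \emph{Z. Wahrsch. Verw. Gebiete} 64 (1983), 359--367.

\bibitem{Dyson} F. J. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3 (1962), 1191--1198.

\bibitem{Evans} S. N. Evans. Local fields, Gaussian measures, and Brownian motions. arXiv:math/9803046.

\bibitem{JN} A. Jaramillo and D. Nualart. Collision of eigenvalues for matrix-valued processes. \emph{Random Matrices Theory Appl.} 9 (2020). arXiv:1802.05410.

\bibitem{Kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd edition. Cambridge University Press, 1985.

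\bibitem{KSX} D. Khoshnevisan, N.-R. Shieh and Y. Xiao. Hausdorff dimension of the contours of symmetric additive L\'evy processes. \emph{Probab. Theory Related Fields} 140 (2008).

\bibitem{LSXY} C. Y. Lee, J. Song, Y. Xiao and W. Yuan. Hitting probabilities of Gaussian random fields and collision of eigenvalues of random matrices. \emph{Trans. Amer. Math. Soc.} 376 (2023). arXiv:2202.03625.

\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{MP} D. Monrad and L. D. Pitt. Local nondeterminism and Hausdorff dimension. In \emph{Seminar on Stochastic Processes, 1986}. Birkh\"auser, 1987.

\bibitem{NP} D. Nualart and V. P\'erez-Abreu. On the eigenvalue process of a matrix fractional Brownian motion. \emph{Stochastic Process. Appl.} 124 (2014). arXiv:1401.6584.

\bibitem{SXY} J. Song, Y. Xiao and W. Yuan. On collision of multiple eigenvalues for matrix-valued Gaussian processes. \emph{J. Math. Anal. Appl.} 502 (2021). arXiv:2006.15839.

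\bibitem{Talagrand} M. Talagrand. Hausdorff measure of trajectories of multiparameter fractional Brownian motion. \emph{Ann. Probab.} 23 (1995), 767--775.

\bibitem{Xiao} Y. Xiao. Sample path properties of anisotropic Gaussian random fields. In \emph{A Minicourse on Stochastic Partial Differential Equations}, Lecture Notes in Math. 1962. Springer, 2009.

\bibitem{Yaglom} A. M. Yaglom. Some classes of random fields in $n$-dimensional space, related to stationary random processes. \emph{Theory Probab. Appl.} 2 (1957), 273--320.

\bibitem{Yuan} W. Yuan. Multiple collisions of eigenvalues and singular values of matrix Gaussian field. arXiv:2407.09070.

\end{thebibliography}

\end{document}
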